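# Optimal Approximation for Adaptive Submodular Maximization with Independent States under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many sensing and learning tasks, items with known prices and unknown states are bought one after another from a fixed budget, and the payoff is a monotone submodular function of the revealed states. If the states are deterministic, Sviridenko's algorithm achieves the ratio $1-1/e$. If the prices are equal, the adaptive greedy policy achieves the same ratio. With both random states and arbitrary prices, the standard techniques give only half of it. We remove this loss for independent states. For every fixed $\varepsilon>0$ we give a polynomial-time policy that earns a $1-1/e-\varepsilon$ fraction of the value of the best adaptive policy and respects the budget on every realization. Costs and state probabilities are arbitrary, and the number of rounds of observation depends only on $\varepsilon$. The ratio $1-1/e$ cannot be improved.

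## 1 Introduction

An adaptive selection problem is given by a collection of items with hidden random states. Buying an item reveals its state, and this information may guide later purchases. Sensor deployment is a typical example. Every site has an installation cost, the region that a sensor covers becomes known only after installation, and we want to cover as much ground as possible without exceeding the budget. The benchmark is the best adaptive policy.

Two special cases are well understood. For deterministic states, Sviridenko [18] obtained the ratio $1-1/e$ under a knapsack constraint. For random states, that ratio is attainable under a cardinality constraint [2, 11] and, for independent states and up to $\varepsilon$, under a matroid constraint [2].

Much less is known when random states meet a hard knapsack constraint. For general adaptive submodular functions, Tang and Yuan [20] express their guarantees through an adaptive monotonicity ratio $m\in[0,1]$. Their bound for cardinality constraints reaches $1-1/e$ at $m=1$, but their knapsack bound $(m+1)/10$ stops at $1/5$. For independent states, the adaptivity gap of $2$ proved by Bradac, Singla and Zuzic [5] combines with [18] to give $(1-1/e)/2$. Is such a loss necessary? We show that for independent states it is not.

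1. For every fixed $\varepsilon>0$, a polynomial-time policy achieves the ratio $1-1/e-\varepsilon$ and never exceeds the budget (Theorem 2). Even for deterministic states and unit costs, a ratio above $1-1/e$ requires superpolynomially many value queries [17] and is NP-hard to achieve for coverage functions [7].
2. This policy buys its items in batches, and the number of batches depends only on $\varepsilon$.

Table 1 compares the guarantees. Our result concerns monotone utilities, independent states and deterministic costs. It does not cover correlated states or $m<1$. The exponent of the running time grows extremely fast with $1/\varepsilon$, so the result determines the approximation threshold but does not give a practical method.

| Source | Ratio | Constraint | Model |
|---|---|---|---|
| [18] | $1-1/e$ | knapsack | deterministic states |
| [11] | $1-1/e$ | cardinality | adaptive submodular |
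| [2] | $1-1/e-\varepsilon$ | matroid | independent states |
| [20] with $m=1$ | $1/5$ | knapsack | adaptive submodular |
| [5] with [18] | $(1-1/e)/2$ | knapsack | independent states |
| this paper | $1-1/e-\varepsilon$ | knapsack | independent states |

*Table 1. Guarantees for monotone utilities.*

Sviridenko's algorithm guesses the few most valuable items of an optimal solution. For an optimal policy these items are random. They may depend on the states of many cheap items, and they may fit the remaining budget exactly. So we can neither guess them nor round their costs.

Instead, we replace each important outcome of the optimal policy by a cheaper substitute with nearly the same marginal utility. Marginal utilities change as a solution grows, so we choose the substitutes afresh in each of a constant number of stages. The stages produce a polynomial-size list of bundles of items. We prove that some policy using a constant number of these bundles is good, and we find such a policy by lookahead.

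*Additional related work.* Non-monotone adaptive knapsack problems are studied in [1, 19]. For state-dependent costs, which we do not treat, [10, 21] obtain the ratios $0.1106$ and $0.1967$. Approximating a policy by a constant number of blocks, and rare events by Poisson processes, goes back to work on stochastic knapsack and related dynamic programs [4, 16, 9]. There the objective is additive and the knapsack approximation schemes enlarge the capacity. See [3] for recent work on limited adaptivity in that setting.

We also use continuous greedy [6], randomized rounding of cheap items [14], cheapest representatives of profit classes [15], linear grouping [8] and sparse sampling [13]. The nested predictions in Lemma 4 are a finite form of an idea of Hoover and Keisler [12].

## 2 Preliminaries

### 2.1 Items, States and Policies

Let $E$ be a set of $n$ items. Item $e$ has a finite set $U_e$ of possible states. These sets are disjoint, $U$ is their union, and $e(u)$ is the item to which state $u$ belongs. The state $\Phi(e)$ equals $u\in U_e$ with probability $p(u)>0$, independently of all other items.

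The utility is a monotone submodular function $f:2^U\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $f(u\mid A)=f(A\cup\{u\})-f(A)$. A policy $\pi$ selects items one at a time, each at most once, and observes their states. Its value $f_{avg}(\pi)$ is the expected utility of the set of observed states.

This model includes stochastic coverage and unreliable sensors. It also includes the model of [2], in which a monotone lattice-submodular function is applied to the coordinatewise maximum of the realized vectors. All these utilities are adaptive monotone and adaptive submodular in the sense of [11].

### 2.2 Problem Formulation

There is a budget $B$, and item $e$ has a cost $c(e)\in(0,B]$. Items of cost zero could be selected at the outset. A policy is *feasible* if its total cost is at most $B$ on every realization. Let $\mathrm{OPT}$ be the largest value of a feasible policy. Costs and probabilities are given as rational numbers, and $f$ is given by a value oracle.

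### 2.3 Additional Notations

For $X\in[0,1]^E$, let $c(X)=\sum_e c(e)X(e)$, and let $pX\in\mathbb R^U$ be the vector with entries $p(u)X(e(u))$.

**Definition 1.** For $x\in\mathbb R_{\ge0}^U$, let $R(x)$ contain each state $u$ independently with probability $1-\exp(-x_u)$. Put $F(x)=\mathbb E f(R(x))$.

**Lemma 1.** *Suppose that $f\le1$.*

1. *$\partial_uF(x)=\mathbb E f(u\mid R(x))\in[0,1]$, and all second partial derivatives of $F$ lie in $[-1,0]$.*
2. *If $x\le y$, then $\partial_uF(x)-(F(y)-F(x))\le\partial_uF(y)\le\partial_uF(x)$.*
3. *Let $A$ be a union of independent random sets. Suppose that each of them either is some $R(x')$, or has at most one element and inclusion probabilities $x'$. If the vectors $x'$ sum to at least $x$, then $\mathbb Ef(A)\ge F(x)$.*

*Proof:* Part 1 follows by differentiation. For part 2, couple the sets so that $R(x)\subseteq R(y)$, and use monotonicity and submodularity.

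For part 3, every fixed set $A_0$ satisfies
$$\mathbb Ef(A_0\cup R(x'))\le f(A_0)+\sum_u x'_uf(u\mid A_0).$$
The right side is the expected utility after adding to $A_0$ a set of size at most one with inclusion probabilities $x'$. So we may replace each such set by $R(x')$ without increasing the expectation. Finally, the union of independent copies of $R(x')$ and $R(x'')$ is distributed as $R(x'+x'')$. $\Box$

## 3 Knapsack Constraint with Bounded Utilities

We first treat utilities with values in $[0,1]$ and allow an additive error. Throughout, $\varepsilon\le1/8$ and $1/\varepsilon$ is a power of two. Our policy is called the *Bundle Lookahead Policy* and is denoted by $\pi^{bl}$.

**Theorem 1.** *If $f\le1$, then $\pi^{bl}$ is feasible and $f_{avg}(\pi^{bl})\ge(1-1/e)\mathrm{OPT}-21\varepsilon$. For fixed $\varepsilon$, it runs in polynomial time and uses a constant number of batches.*

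We use two further parameters $\delta>\eta>0$, where $1/\delta$ and $1/\sqrt\eta$ are integers. Put
$$M=\frac4{\varepsilon\delta},\qquad K=\frac{M^2}{\varepsilon},\qquad\beta=\frac\eta\delta,\qquad Q=\frac1{\sqrt\eta}.$$
A quantity is *bounded* if it is at most a computable function of $\varepsilon$ and $\delta$ alone. We write $o(1)$ for a term whose absolute value is at most a bounded multiple of $\sqrt\eta$.

We choose $\eta=\eta(\varepsilon,\delta)$ so small that the finitely many requirements on $o(1)$ terms below are met. Starting from $\delta_0=\varepsilon$, define $\delta_{j+1}=\eta(\varepsilon,\delta_j)$. The policy tries each pair $(\delta,\eta)=(\delta_j,\delta_{j+1})$ with $0\le j<1/\varepsilon$.

### 3.1 Design of the Policy

The policy guesses a set $H$ of at most $1/\delta$ items and runs $K$ *stages* before it buys anything. A stage receives a finite family $\mathcal X\subseteq\mathbb R^U_{\ge0}$, initially $\{0\}$, and enlarges it. Each vector stands for a fractional set of states collected in one scenario. A stage consists of the following operations.

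**Labels.** For each $u\in U$ and $x\in\mathcal X$, estimate $\partial_uF(x)$ within $1/(4K)$ by sampling, and round the estimate down to a multiple of $1/(2K)$. The list of these numbers over $x\in\mathcal X$ is the *label* $\lambda(u)$. There are $\Lambda=(2K+1)^{|\mathcal X|}$ possible labels, and
$$\lambda(u)=\lambda(u')\ \Longrightarrow\ |\partial_uF(x)-\partial_{u'}F(x)|\le1/K\quad\text{for all }x\in\mathcal X.\tag{1}$$
Put $\theta=1/(K\Lambda)$. Let $p_e(\ell)$ be the probability that $\Phi(e)$ has label $\ell$. Let $\mu_e(\ell)=\min\{\beta,p_e(\ell)\}$, and let $q_e(\ell)$ be $p_e(\ell)$ rounded down to a multiple of $\theta$.

**Shortlists.** Two items $e,e'\notin H$ are of the same *kind* if $q_e=q_{e'}$. Each item of $H$ forms a kind of its own. The *shortlist* of a kind consists of its $Q$ cheapest items, or of all its items if there are fewer.

If $q_e(\ell)>0$, define a distribution $\nu_{e,\ell}$ on $U$ as follows. Choose a uniform item from the shortlist of the kind of $e$, and draw its state conditioned on having label $\ell$. If $q_e(\ell)=0$, put $\nu_{e,\ell}=0$. This vector depends on $e$ only through its kind.

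**Plan.** Guess a rooted tree with at most $Z$ nodes, where
$$Z=Z\big(M/\theta+1,\ (M/\theta+1)^\Lambda|\mathcal X|,\ \varepsilon/K,\ \varepsilon\big)$$
is the bound from Lemma 4 below. Guess also the following data.

- Each node $v$ has a *demand* $d_v(\ell)$ for every label. Demands are nonnegative multiples of $\theta$, vanish at the root, do not decrease along paths, and satisfy $\sum_\ell d_v(\ell)\le M$.
- Some leaves are *terminals*. A terminal $z$ has a vector $x_z\in\mathcal X$, a cap $\gamma_z$ and a weight $w_z\ge0$. The cap is $0$ or a power of $1+\varepsilon$ in $[\min_ec(e),2B]$. The weights are multiples of $\varepsilon/(4nZ)$ and sum to at most $1$.

**Purchases.** Let $P$ be the polytope of families $(X_v)_v$ of vectors in $[0,1]^E$ that vanish on $H$, do not decrease along paths, and satisfy
$$\sum_e\mu_e(\ell)X_v(e)\ge d_v(\ell),\qquad c(X_z)\le\gamma_z,\qquad X_z(e)=0\ \text{ if }c(e)>\sqrt\eta\,\gamma_z\tag{2}$$
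for all nodes $v$, labels $\ell$ and terminals $z$. Discard the plan if $P$ is empty.

Otherwise run continuous greedy on $\Psi(X)=K\sum_zw_zF(x_z+pX_z/K)$. Start at $X=0$ and repeat $T=4n^2/\varepsilon$ times: find $V\in P$ that maximizes $\langle\nabla\Psi(X),V\rangle$ within $\varepsilon/4$, and add $V/T$ to $X$. The result lies in $P$.

By Lemma 1, each step has second-order error at most $n^2/T^2$, and the gradient only decreases. So, writing $y_z=x_z+pX_z/K$ for the final $X$, every $X^*\in P$ satisfies
$$K\sum_zw_z\big(F(y_z)-F(x_z)\big)\ge\sum_zw_z\langle\nabla F(y_z),pX^*_z\rangle-\varepsilon/2.\tag{3}$$

**Chunks.** Equip $U\times(0,1]$ with the product of $p$ and Lebesgue measure. Define
$$\Omega_v(\ell)=\{(u,\xi):\ \lambda(u)=\ell,\ \ \xi\le X_v(e)\mu_e(\ell)/p_e(\ell)\text{ for }e=e(u)\}.$$
These sets grow along paths, and $\Omega_v(\ell)$ has measure at least $d_v(\ell)$ by (2).

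Working down from the root, cut at each node $v$ some subsets of $\Omega_v(\ell)$ of measure $\theta$, called *chunks*. Do this so that the path to $v$ carries exactly $d_v(\ell)/\theta$ chunks of label $\ell$, all disjoint. Number them in the order in which they are cut.

For a chunk $C$, let $\nu_C$ be the distribution of $u$ when $(u,\xi)$ is drawn from $C$. For a terminal $z$, put $\hat r_z=\theta\sum_C\nu_C$, where the sum is over the chunks on the path to $z$. Then $\hat r_z\le pX_z$.

**Output.** Add to $\mathcal X$ all vectors
$$x_z+(pX_z-\hat r_z+\hat t)/K,\tag{4}$$
where $z$ is a terminal and $\hat t$ is a sum of at most $M$ vectors of the form $\nu_{e,\ell}$ or $\nu_C$.

By induction over the stages, $|\mathcal X|$, $\Lambda$, $1/\theta$, $Z$ and the numbers of kinds and chunks are bounded. None of these bounds involves $\eta$. Let $h$, which depends only on $\varepsilon$, be an upper bound on $M$ plus the total size of the $K$ trees, for all choices of $\delta$.

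> **Algorithm 1.** Bundle Lookahead Policy $\pi^{bl}$
>
> 1. Let the list $\mathcal D$ of *bundles* contain $\emptyset$ and all singletons.
> 2. For each of the $1/\varepsilon$ pairs $(\delta,\eta)$:
>    - Independently for each item $e$, draw $k_e\in\{1,\dots,K\}$ and $\xi_e\in(0,1]$ uniformly, and *mute* $e$ with probability $5\varepsilon$.
>    - For every $H$ and every sequence of plans, run the $K$ stages. For each stage $k$ and each node $v$ of its tree, add to $\mathcal D$ the bundle $\{e:\ k_e=k,\ \xi_e\le X_v(e),\ e\text{ is not muted}\}$.
> 3. Repeat $h$ times: choose an affordable bundle by the rule of Lemma 2, and select those of its items that have not been selected yet.

There are polynomially many guesses, so $\mathcal D$ has polynomial size. By Hoeffding's inequality, polynomially many samples make all estimates in Step 2 accurate with probability at least $1-\varepsilon$. Until the proof of Theorem 1, we fix accurate estimates. They are independent of $k_e$, $\xi_e$ and the muting.

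**Lemma 2.** *Step 3 can be implemented in polynomial time so that its value is within $\varepsilon$ of the best feasible policy that selects at most $h$ bundles from $\mathcal D$.*

*Proof:* We use sparse sampling [13]. Let $V_j$ be the best expected final utility from the current observation when $j$ more bundles are allowed. We can evaluate $V_0$ exactly. To estimate $V_j$, take each affordable bundle, sample the states of its new items $N_0$ times, and average the recursive estimates of $V_{j-1}$. Return the largest average.

Each average is formed from independent variables in $[0,1]$. By induction, the expected maximum error over all bundles is at most $j\sqrt{|\mathcal D|/N_0}$. Always selecting the bundle with the largest average therefore loses at most $2h^2\sqrt{|\mathcal D|/N_0}$. This equals $\varepsilon$ for $N_0=4h^4|\mathcal D|/\varepsilon^2$. The recursion has polynomial size $(|\mathcal D|N_0)^{O(h)}$. $\Box$

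It remains to show that a good policy with $h$ bundles exists. From here on, the constructions may use full knowledge of an optimal policy.

### 3.2 Decomposing the Optimal Policy

Take a deterministic optimal policy. Let $e_i$ be the item it selects at step $i$, and let $u_i$ be the state of that item. Put
$$g_i(u)=f(u\mid\{u_1,\dots,u_{i-1}\}),\qquad\Delta_i=\sum_{u\in U_{e_i}}p(u)g_i(u).$$
Then $\mathbb E\sum_i\Delta_i\le1$. Let $\pi^o$ be this policy, stopped before any step that would raise $\sum_i\Delta_i$ above $1/\varepsilon$. Let $O$ be the set of states that $\pi^o$ observes. By Markov's inequality, $\mathbb Ef(O)\ge\mathrm{OPT}-\varepsilon$.

For $\pi^o$, define $\alpha_e=\mathbb E\sum_{i:e_i=e}\Delta_i$, so that $\sum_e\alpha_e\le1$. Call step $i$ *lost* if one of $\alpha_{e_i}$, $\Delta_i$ and $g_i(u_i)$ lies in $[\eta,\delta)$. The $1/\varepsilon$ candidate intervals $[\eta,\delta)$ are disjoint. Hence for one of them,
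$$\mathbb E\sum_{i\text{ lost}}g_i(u_i)\le3\varepsilon.$$
Fix this pair $(\delta,\eta)$, and put $H=\{e:\alpha_e\ge\delta\}$. Then $|H|\le1/\delta$.

**Definition 2.** Step $i$ is *major* if $e_i\in H$, or if $\alpha_{e_i}<\eta$ and $\Delta_i\ge\delta$. It is *minor* if $e_i\notin H$ and $\Delta_i<\eta$. At a minor step, the states in $W_i=\{u\in U_{e_i}:g_i(u)\ge\delta\}$ are *watched*, and $u_i$ is a *signal* if $u_i\in W_i$. The signals and the states of major steps are *tracked*.

A step that is neither major nor minor is lost. At a minor step, $p(W_i)\le\Delta_i/\delta<\beta$. An item outside $H$ occurs in a major step with probability less than $\beta$.

For a set $S$ of items, let $S^-=\{e\in S:c(e)\le\sqrt\eta\,c(S)\}$. Then $|S\setminus S^-|\le Q$, and $S^-$ grows when $S$ grows. From now on, $S$ is the set of items of the minor steps. We associate three vectors in $\mathbb R^U$ with a run:

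- $t$ is the indicator vector of the tracked states;
- $r$ equals $p$ on the watched states and $0$ elsewhere;
- $s=p\mathbf 1_{S^-}$.

There are at most $1/\delta+1/(\varepsilon\delta)$ major steps and at most $1/\delta$ signals, and $\|r\|_1\le1/(\varepsilon\delta)$. Therefore
$$\|t\|_1+\|r\|_1\le M.\tag{5}$$

**Lemma 3.** *Let $\mathcal Y\subseteq\mathbb R_{\ge0}^U$ be a fixed family of at most $Z$ vectors. There is a function $\mathrm{err}\ge0$ of the run, with $\mathbb E\,\mathrm{err}\le4\varepsilon$, such that on every run and for every $y\in\mathcal Y$,*
$$f(O)\le F(y)+\langle\nabla F(y),\,t+s-r\rangle+\mathrm{err}.$$

*Proof:* Add $u_1,u_2,\dots$ to $R(y)$ one at a time and take the expectation over $R(y)$. This gives
$$f(O)\le F(y)+\sum_i\min\{\partial_{u_i}F(y),\,g_i(u_i)\}.$$
The tracked states contribute at most $\langle\nabla F(y),t\rangle$. The lost steps contribute at most $\sum_{i\text{ lost}}g_i(u_i)$.

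Every remaining step is minor and has $g_i(u_i)<\eta$. Let $D_y$ be the contribution of all steps with these two properties. Its compensator is
$$\bar D_y=\sum_{i\text{ minor}}\ \sum_{u\in U_{e_i}:\,g_i(u)<\eta}p(u)\min\{\partial_uF(y),g_i(u)\}.$$
The terms of $D_y$ lie in $[0,\eta]$ and sum to at most $1$. Orthogonality of martingale increments gives $\mathbb E(D_y-\bar D_y)^2\le\eta$. Hence $\mathbb E\max_{y\in\mathcal Y}|D_y-\bar D_y|\le\sqrt{Z\eta}=o(1)$.

No watched state appears in $\bar D_y$. Each item of $S\setminus S^-$ contributes at most $\eta$ to $\bar D_y$ and at most $\beta$ to $\langle\nabla F(y),r\rangle$. So
$$\bar D_y\le\langle\nabla F(y),s-r\rangle+Q(\eta+\beta).$$
Take $\mathrm{err}=\sum_{i\text{ lost}}g_i(u_i)+\max_y|D_y-\bar D_y|+Q(\eta+\beta)$. Its expectation is at most $3\varepsilon+o(1)\le4\varepsilon$. $\Box$

### 3.3 Summarizing Adaptive Purchases by a Small Tree

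The cost of $S$ may range over arbitrarily many scales. The next lemma nevertheless summarizes the growth of $S$ by a tree of bounded size. Costs that occur often are rounded. For the other costs, we borrow the purchases of much cheaper runs.

**Lemma 4.** *Consider a probability space with outcome $\omega$ and a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$. Let $S_1\subseteq\dots\subseteq S_N\subseteq E\setminus H$ be adapted random sets. Let $a_1,\dots,a_N$ be adapted random variables with at most $J$ values each, and let $\zeta>0$.*

*There are a rooted tree with at most $Z(N,J,\zeta,\varepsilon)$ nodes, for a computable function $Z$, and a random walk $v_0,v_1,\dots,v_N$ down from its root. The walk may abort. Its $i$-th move depends only on $\mathcal F_i$ and private coins, and $v_i$ determines $a_i$. The event $G$ that the walk is completed has probability at least $1-\zeta$.*

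*There are also vectors $X^*_v\in[0,1]^E$ that vanish on $H$ and do not decrease along paths, with the following properties.*

1. *If $v$ has depth $i\ge1$, then $X_v^*$ dominates an average of vectors $\mathbf 1_{S_i^-}$ over outcomes in which $a_i$ has the value determined by $v$.*
2. *Each node $z$ of depth $N$ has a cap $\gamma_z$, which is $0$ or a power of $1+\varepsilon$ that is at least $\min_ec(e)$. We have $c(X_z^*)\le\gamma_z$, and $X_z^*(e)=0$ if $c(e)>\sqrt\eta\,\gamma_z$. Whenever $v_N=z$, we have $\gamma_z\le(1+4\varepsilon)c(S_N)$.*
3. *On $G$ one can draw a second outcome $\omega'$ with $a_N(\omega')=a_N(\omega)$ such that, for all $z$ and all functions $\varphi\ge0$,*
$$\mathbb E[\mathbf 1_{S_N^-(\omega')}\mid v_N=z]\le X_z^*,\qquad\mathbb E[\mathbf 1_G\,\varphi(\omega')]\le\mathbb E\varphi(\omega).$$

*Proof:* Put $\sigma=\zeta/(4NJ)$ and $\tau=\sigma/(N/\varepsilon^2+2)$.

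*Cells and groups.* The *cell* of a nonempty set is its cost rounded up to a power of $1+\varepsilon$. The cell of $\emptyset$ is $0$. In a given outcome, index $i$ is *concentrated* if the cell of $S_i$ is $0$ or is a value that this cell takes with probability at least $\tau$. Otherwise $i$ is *diffuse*.

Fix $i$ and a value $a$. Sort the outcomes in which $i$ is diffuse and $a_i=a$ by $c(S_i)$. Break ties by an independent uniform variable, which we add to $\mathcal F_i$. Cut these outcomes into consecutive *groups* of probability $\sigma$, where the last group may be smaller.

A full group meets at least $\sigma/\tau$ cells. Since group $j-1$ separates groups $j-2$ and $j$,

$(\ast)$ every cost in group $j$ is at least $(1+\varepsilon)^{N/\varepsilon^2}\ge N/\varepsilon$ times every cost in group $j-2$.

Let $a_i^+$ consist of $a_i$ together with the cell, if $i$ is concentrated, or the group number, if $i$ is diffuse. It takes at most $J(1/\tau+1/\sigma+2)$ values.

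*The walk.* We define types $b_i$ backwards, starting with $b_N=a_N^+$. Suppose that $b_{i+1}$ takes at most $J_{i+1}$ values. Let $P_i(b)$ be $\Pr[b_{i+1}=b\mid\mathcal F_i]$ rounded down to a multiple of $\zeta/(2NJ_{i+1})$. Put $b_i=(a_i^+,P_i)$. The number of types is at most a computable function of $N,J,\zeta,\varepsilon$.

The walk moves to $v_i=(b_1,\dots,b_i)$, subject to two rules.

- It aborts instead of entering a node whose group number is $1$ or $2$.
- For $i\ge1$, if $b_{i+1}=b$, it makes move $i+1$ only with probability $P_i(b)/\Pr[b_{i+1}=b\mid\mathcal F_i]$, and aborts otherwise.

The first rule causes an abort with probability at most $2\sigma NJ=\zeta/2$, and the second with probability at most $\zeta/2$. The tree consists of the nodes reached with positive probability.

Given $\mathcal F_i$ and $v_i=v$, the walk moves to the child of type $b$ with probability exactly $P_i(b)$, which is determined by $v$. By iteration, the conditional probability of reaching any given descendant $v'$ is also determined by $v$. Therefore

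$(\ast\ast)$ $S_i$ has the same distribution given that $v$ is reached and given that $v'$ is reached.

*The vectors.* Let $v$ have depth $i\ge1$. If $v$ is concentrated, put $Y_v=\mathbb E[\mathbf 1_{S_i^-}\mid v_i=v]$. If $v$ is diffuse with group number $j$, let $Y_v$ be the average of $\mathbf 1_{S_i^-}$ over group $j-2$ for the same value of $a_i$. Let $X_v^*$ be the coordinatewise maximum of these vectors along the path to $v$, and let it be $0$ at the root. Property 1 is immediate.

For property 2, let $C_z$ be the least value of $c(S_N)$ that is possible when $v_N=z$. By $(\ast\ast)$, the vectors $Y_v$ of the concentrated nodes increase along the path to $z$. Their maximum is therefore the last of them, whose cell is at most $(1+\varepsilon)C_z$. By $(\ast)$, each diffuse node on the path averages over sets $S_i$ of cost at most $\varepsilon C_z/N$.

Thus $c(X_z^*)\le(1+2\varepsilon)C_z$, and each item in the support of $X_z^*$ costs at most $\sqrt\eta(1+\varepsilon)C_z$. Let $\gamma_z$ be $(1+2\varepsilon)C_z$ rounded up to a power of $1+\varepsilon$, or $0$ if $C_z=0$. Then $\gamma_z\le(1+4\varepsilon)C_z$.

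For property 3, put $\omega'=\omega$ if $v_N$ is concentrated. If $v_N$ has group number $j$, draw $\omega'$ independently from group $j-2$ for the same value of $a_N$. In both cases, the conditional mean of $\mathbf 1_{S_N^-(\omega')}$ is $Y_z\le X_z^*$. Group $j-2$ has probability $\sigma$ and is used with probability at most $\sigma$. So the law of $\omega'$ on $G$ is dominated by the law of $\omega$. $\Box$

### 3.4 Progress in One Stage

We now choose one plan for each stage. Along with the plans we define random vectors $0=x^0\le x^1\le\dots\le x^K$. The vector $x^k$ belongs to the family output by stage $k$, and it depends only on the run of $\pi^o$ and private coins.

Suppose this has been done before stage $k$, and write $x=x^{k-1}$. The outcome $\omega$ consists of the run and the coins used so far.

*The plan.* Give each label $\ell$ of stage $k$ its own half-line $[0,\infty)$. As the run proceeds, lay out the watched states of label $\ell$ as consecutive intervals on this half-line. The interval of $u$ has length $p(u)$.

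Let $N=M/\theta+1$. *Checkpoint* $i$ is the first moment between steps at which the total length over all labels is at least $i\theta$, or the end of the run if there is no such moment. At checkpoint $i$, let $S_i$ be the set of items of the minor steps so far, and let $r_i(\ell)$ be the length used on half-line $\ell$. Note that $S_N=S$. Put
$$d_i(\ell)=\max\{0,\ \theta\lfloor r_i(\ell)/\theta\rfloor-\theta\}.$$

Apply Lemma 4 with $\zeta=\varepsilon/K$, with $a_i=d_i$ for $i<N$, and with $a_N=(d_N,x)$. For $i<N$, let $\mathcal F_i$ be generated by the run up to checkpoint $i$. Let $\mathcal F_N$ be generated by all of $\omega$.

The resulting tree is a plan. Its terminals are the nodes of depth $N$. The demands and the vectors $x_z$ are read off from the variables $a_i$. The weight $w_z$ is $\Pr[v_N=z]$ rounded down to a multiple of $\varepsilon/(4nZ)$.

Since $Q\beta=o(1)$, we may assume that $Q\beta\le\theta$. Then
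$$\sum_{e\in S_i^-}\mu_e(\ell)\ge\max\{0,\,r_i(\ell)-Q\beta\}\ge d_i(\ell).$$
Together with properties 1 and 2 of Lemma 4, this shows that $X^*\in P$.

*The vector $x^k$.* Assign to the $j$-th chunk of label $\ell$ on the walk the *slot* $[(j+3)\theta,(j+4)\theta)$ of half-line $\ell$. Once the walk is at $v_i$, the slots cover $[4\theta,\,4\theta+d_i(\ell))$. Every interval laid out up to checkpoint $i+1$ ends before
$$r_i(\ell)+\theta+\beta<d_i(\ell)+4\theta.\tag{6}$$
So each interval, at the moment it is laid out, is covered by $[0,4\theta)$ and slots that have already been assigned.

On $G$, each tracked state $u_i$ receives a *substitute law*.

- For a major step, this is $\nu_{e_i,\lambda(u_i)}$.
- For a signal, it is $\nu_C$ if the interval of $u_i$ lies inside the slot of a chunk $C$, and $0$ otherwise.

Let $\hat t$ be the sum of the substitute laws. On $G$, define $x^k$ by (4) with $z=v_N$. Outside $G$, put $x^k=x$.

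**Lemma 5.** *$\mathbb EF(x^K)\ge(1-1/e)\mathrm{OPT}-11\varepsilon$.*

*Proof:* Consider stage $k$, and write $z=v_N$. Put
$$D=F(x^k)-F(x),\qquad\Gamma=\mathbf 1_G\,(F(y_z)-F(x)).$$
We establish three inequalities and then combine them.

*The gain from purchases.* Apply Lemma 3 to the family of all vectors $y_z$, and define
$$\varphi(\omega)=f(O)-F(x)-\langle\nabla F(x),t-r\rangle-\mathrm{err}.$$
By (5), $\varphi\le1+M$. On $G$, the outcomes $\omega$ and $\omega'$ have the same vector $x=x_z$. Use Lemma 3 for the run in $\omega'$ at the point $y_z$. By Lemma 1(2) and (5),
$$\varphi(\omega')\le\langle\nabla F(y_z),s(\omega')\rangle+(1+M)\Gamma.$$

Now take expectations on $G$. Property 3 of Lemma 4, applied to $1+M-\varphi$, bounds the left side from below by $\mathbb E\varphi-(1+M)\zeta\ge\mathbb E\varphi-\varepsilon$. The same property bounds the first term on the right by
$$\sum_z\Pr[v_N=z]\,\langle\nabla F(y_z),pX_z^*\rangle.$$
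Replacing the weights in (3) by the true probabilities changes each side by at most $\varepsilon/4$. So this sum is at most $K\,\mathbb E\Gamma+\varepsilon$, and
$$(K+1+M)\,\mathbb E\Gamma\ge\mathbb E\varphi-2\varepsilon.\tag{7}$$

*From $y_z$ to $x^k$.* On $G$, put $x'=y_z-\hat r_z/K$. Then $x\le x'\le y_z$ and $x^k=x'+\hat t/K$. Lemma 1(2) gives
$$F(x')-F(x)\ge\Gamma-\frac{\langle\nabla F(x),\hat r_z\rangle}K,\qquad F(x^k)-F(x')\ge\frac{\langle\nabla F(x),\hat t\rangle-MD}K.$$
Adding these yields
$$(K+M)D\ge K\Gamma+\mathbf 1_G\langle\nabla F(x),\hat t-\hat r_z\rangle.\tag{8}$$
In particular $\Gamma\le2D+M/K$, and therefore $(1+M)\Gamma\le4MD+2\varepsilon$.

*The quality of the substitutes.* A nonzero substitute law is supported on the label of the tracked state. For each label $\ell$, the mass of $\hat r_z$ is $d_N(\ell)$, which is at most the mass of $r$. By (1) and (5), on $G$ we have
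$$\langle\nabla F(x),\hat t-\hat r_z\rangle\ge\langle\nabla F(x),t-r\rangle-M/K-n_0,$$
where $n_0$ is the number of tracked states with substitute law $0$.

Major steps contribute at most $M\Lambda\theta=M/K$ to the expectation of $n_0$. A signal contributes only if its interval meets $[0,4\theta)$ or has a multiple of $\theta$ in its interior. Such intervals have total length at most $4\theta\Lambda+\beta M/\theta\le5/K$. Each interval is fixed before its state is drawn, and its length is the probability of that state. So signals contribute at most $5/K$.

Outside $G$, we use $\langle\nabla F(x),t-r\rangle\le M$. Since $(2M+5)/K+M\zeta\le\varepsilon$,
$$\mathbb E\big[\mathbf 1_G\langle\nabla F(x),\hat t-\hat r_z\rangle\big]\ge\mathbb E\langle\nabla F(x),t-r\rangle-\varepsilon.\tag{9}$$

*Combining the inequalities.* Insert (7) and (9) into the expectation of (8). The terms involving $t-r$ cancel, and we obtain
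$$(K+5M)\,\mathbb ED\ge\mathbb Ef(O)-\mathbb EF(x)-\mathbb E\,\mathrm{err}-5\varepsilon\ge\mathrm{OPT}-10\varepsilon-\mathbb EF(x^{k-1}).$$
We may assume that $\mathrm{OPT}\ge10\varepsilon$. Iterating over the $K$ stages gives
$$\mathbb EF(x^K)\ge\big(1-\exp(-K/(K+5M))\big)(\mathrm{OPT}-10\varepsilon).$$
The lemma follows because $5M/K\le\varepsilon$. $\Box$

### 3.5 From Vectors to a Feasible Policy

**Lemma 6.** *For each outcome of the random choices $k_e$, $\xi_e$ and the muting, there is a feasible policy that selects at most $h$ bundles from $\mathcal D$. On average over these choices, its value is at least $\mathbb EF(x^K)-8\varepsilon$.*

*Proof:* We use the plans from Section 3.4. We first describe and analyze a procedure that ignores the muting and the budget.

*The procedure.* The *ticket* of an item $e\notin H$ is $(k_e,\Phi(e),\xi_e)$. It lies in a chunk $C$ of stage $k$ if $k_e=k$ and $(\Phi(e),\xi_e)\in C$. For each $j\le M$, each stage and each kind whose shortlist has $Q$ items, draw in advance a uniform *stand-in* from that shortlist.

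The procedure generates a fictitious run of $\pi^o$, and advances the $K$ walks at their checkpoints. When the run ends, it completes the walks in the order $k=1,\dots,K$. It fails if a walk aborts.

- **The walk of stage $k$ enters a node $v$.** Select all items with $k_e=k$ and $\xi_e\le X_v(e)$. This reveals the tickets in the chunks cut at $v$. Place each such ticket as a point at an independent uniform position in the slot of its chunk. The segment $[0,4\theta)$ of every half-line is filled in advance with an artificial Poisson process of rate $1/K$.

- **Step $i$ is the $j$-th major step.** Fail if $e_i\notin H$ belongs to a shortlist of some stage. Otherwise choose a uniform stage $k$. Let $e'=e_i$ if $e_i\in H$. If not, let $e'$ be the $j$-th stand-in for the kind of $e_i$ in stage $k$. Select $e'$ unless it has already been selected, and let $\ell$ be the stage-$k$ label of its state. With probability $q_{e'}(\ell)/p_{e'}(\ell)$, draw $u_i\in U_{e_i}$ from $p$ conditioned on label $\ell$. Otherwise fail.

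- **Step $i$ is minor.** Each $u\in W_i$ has $K$ intervals, one per stage. By (6), their points have already been placed. If these intervals contain exactly one point altogether, let $u_i$ be the state whose interval contains it. If they contain none, draw $u_i$ from $p$ conditioned on $U_{e_i}\setminus W_i$. Otherwise fail.

- **Any other step.** Draw $u_i\in U_{e_i}$ from $p$.

We count the utility of a failed execution as $0$. In a successful execution, let $z_1,\dots,z_K$ be the terminals reached.

*An ideal experiment.* Let $\mathcal W$ be the set of possible tickets that lie in some chunk of some stage. Let $\rho_e$ be the probability that the ticket of $e$ lies in $\mathcal W$. Since $\mu_e(\ell)\le\beta$, we have $\max_e\rho_e=o(1)$. Moreover, $\sum_e\rho_e$ is bounded.

The ideal experiment runs the same procedure on three independent sources of randomness.

- The tickets in $\mathcal W$ form a Poisson process $\Pi$, whose intensity is the sum of the ticket distributions.
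- Each item $e\notin H$ also has a ticket $\tau_e$, conditioned to lie outside $\mathcal W$.
- Each stand-in and each item of $H$ has a fresh state.

The experiment collects the states seen at major steps. It also collects the state of every ticket $(k,u,\xi)$, from either of the first two sources, with $\xi\le X_{z_k}(e(u))$.

The *record* of an execution consists of the run, the walks, and a stage and a substitute for each tracked state. At a major step these are $k$ and the state of $e'$. For a signal they are the stage of its point and the state on that point's ticket. The substitute is void if the substitute law in that stage is $0$.

Compare this with the following *target law*. The run and the walks are distributed as in Section 3.4. Given these, each tracked state independently chooses a uniform stage and draws from its substitute law in that stage. We couple the record with the target law step by step.

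At a major step, a successful triple of stage $k$, state $u_i=u$ and substitute $u'$ has probability
$$\frac{p(u)}K\,\nu_{e_i,\ell}(u')\,\frac{q_{e_i}(\ell)}{p_{e_i}(\ell)},\qquad\ell=\lambda(u).$$
This is at most the target probability, and the total deficit is at most $\Lambda\theta=1/K$. The major steps together therefore contribute a discrepancy of at most $M/K\le\varepsilon$. Under the target law, the shortlist rule causes a failure with probability at most a bounded multiple of $Q\beta$, which is $o(1)$.

For minor steps, note that the chunks on a walk are disjoint and that each is chosen before its tickets are examined. So the points form Poisson processes of rate $1/K$ on the half-lines. The states on the points in the slot of $C$ are independent with law $\nu_C$. The intervals of a step are determined by the past and are disjoint from all earlier intervals.

Put $\bar p=p(W_i)$. A single point belonging to state $u$ and stage $k$ occurs with probability $\exp(-\bar p)\,p(u)/K$. No point occurs with probability $\exp(-\bar p)$. The target probabilities are $p(u)/K$ and $1-\bar p$, so the discrepancy is at most $\bar p^2$. Over the whole run this adds up to at most $\beta M=o(1)$.

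Next condition on a successful record. The tickets $\tau_e$ have not been examined, and neither has the part of $\Pi$ outside the chunks on the walks. They therefore keep their original distributions and remain independent. To see this for $\Pi$, cut $\mathcal W$ into finitely many pieces such that every chunk is a union of pieces. The procedure examines these independent pieces one after another.

Among the collected states, the inclusion probabilities and intensities of these two unexamined sources sum to at least $\frac1K\sum_k(pX_{z_k}-\hat r_{z_k})$. Under the target law, given the run and the walks, the substitutes are independent sets of size at most one. Their inclusion probabilities sum to $\frac1K\sum_k\hat t_k$, where $\hat t_k$ is the vector $\hat t$ of stage $k$.

By (4), these two sums add up to $x^K$, so Lemma 1(3) applies. Some walk aborts with probability at most $K\zeta=\varepsilon$. Since $f\le1$, the ideal experiment has expected utility at least
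$$\mathbb EF(x^K)-2\varepsilon-o(1).\tag{10}$$

*Returning to real tickets.* The number of stand-ins is bounded, and each is uniform on $Q$ items. With probability $1-o(1)$, they are distinct and none of them has its real ticket in $\mathcal W$. For each other item, its real ticket in $\mathcal W$, if any, can be coupled with its points in $\Pi$ with error at most $\rho_e^2$. We have $\sum_e\rho_e^2=o(1)$, and the probability that $\Pi$ has a point of a stand-in is $o(1)$.

Let $I$ consist of the stand-ins and the items that have a point in $\Pi$. Outside an event of probability $o(1)$, we can thus make the two procedures act identically and give every item $e\notin I\cup H$ the real ticket $\tau_e$. The real procedure then collects all ideal states, except possibly those on the tickets $\tau_e$ with $e\in I$.

The set $I$ is independent of the tickets $\tau_e$, and $\max_e\Pr[e\in I]=o(1)$. Fix a tuple of terminals, and list in a fixed order the states of the tickets $\tau_e$ that this tuple collects. By submodularity, deleting those with $e\in I$ loses at most the sum of their marginal utilities relative to their predecessors in the list. All the marginal utilities in the list sum to at most $1$, so this bound has expectation $o(1)$. There are boundedly many tuples, and we sum over all of them. Hence (10) also holds for the real procedure.

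*Muting and the budget.* Now simulate the state of each muted item instead of selecting it. This does not change the law of the procedure, which remains independent of the muting. By submodularity, at least a $1-5\varepsilon$ fraction of the expected utility remains. All selections are now bundles from $\mathcal D$, and there are at most $h$ of them.

Fix a tuple of terminals and put $\gamma=\max_k\gamma_{z_k}$. Bundles are nested along each path. By (2), the total cost of the bundles on the $K$ paths is a sum of independent terms in $[0,\sqrt\eta\,\gamma]$, with mean at most $(1-5\varepsilon)\gamma$. By Chebyshev's inequality, it exceeds $(1-4\varepsilon)\gamma$ with probability at most $\sqrt\eta/\varepsilon^2$. So with probability $1-o(1)$, this happens for no tuple.

In that case, property 2 of Lemma 4 shows that the bundles selected along the walks of a successful execution cost at most $(1-4\varepsilon)(1+4\varepsilon)c(S)\le c(S)$. At each major step, either $e'=e_i$, or $e'$ is on the shortlist and $e_i$ is not. Hence $c(e')\le c(e_i)$. The total cost is therefore at most the cost of the fictitious run, which is at most $B$.

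Finally, stop the procedure before any selection that would exceed $B$. This makes it feasible and loses only $o(1)$. Its value is at least $\mathbb EF(x^K)-7\varepsilon-o(1)$. $\Box$

*Proof of Theorem 1:* The policy selects only affordable bundles, so it is feasible. It runs in polynomial time and uses at most $h$ batches. If the estimates in Step 2 are accurate, Lemmas 2, 5 and 6 show that its value is at least $(1-1/e)\mathrm{OPT}-20\varepsilon$. They are inaccurate with probability at most $\varepsilon$. $\Box$

## 4 Knapsack Constraint with General Utilities

A general utility may owe much of its expectation to rare states of very large value, so it cannot simply be truncated. We first replace such states by their expected contribution. For $L>0$, put
$$U^L=\{u:f(\{u\})>L/\varepsilon\},\qquad b(e)=\sum_{u\in U_e\cap U^L}p(u)f(\{u\}),$$
$$f^L(A)=\min\Big\{L,\ f(A\setminus U^L)+\sum_{u\in A}b(e(u))\Big\}.$$
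The function $f^L$ is monotone and submodular, with values in $[0,L]$. Let $\Delta_{\max}=\max_e\sum_{u\in U_e}p(u)f(\{u\})$. Then $\Delta_{\max}\le\mathrm{OPT}\le n\Delta_{\max}$, and we may assume that $\Delta_{\max}>0$.

**Lemma 7.**

1. *Every policy $\pi$ and every $L>0$ satisfy $f^L_{avg}(\pi)\le(1+\varepsilon)f_{avg}(\pi)$.*
2. *Let $L_0\ge\mathrm{OPT}/\varepsilon^2$. For some $L=L_0(8/\varepsilon)^j$ with $0\le j<1/\varepsilon$, there is a feasible policy $\pi$ with $f^L_{avg}(\pi)\ge(1-4\varepsilon)\mathrm{OPT}$.*

*Proof:* Let $A$ be the set of states observed by a policy. Let $Y=f(\{u\})$ for the first observed state $u\in U^L$, and let $Y=0$ if there is none. Let $Y'$ be the sum of $b(e)$ over the items selected up to and including that step, or over all selected items if there is no such step. Conditioning on the history before each step shows that $\mathbb EY=\mathbb EY'$.

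If $A\cap U^L=\emptyset$, then $f^L(A)\le f(A)+Y'$. Otherwise $f^L(A)\le L\le\varepsilon Y$ and $Y\le f(A)$. So
$$\mathbb Ef^L(A)\le\mathbb E[f(A)\mathbf 1_{A\cap U^L=\emptyset}]+(1+\varepsilon)\mathbb EY\le(1+\varepsilon)\mathbb Ef(A),$$
which proves part 1.

For part 2, let $L\ge L_0$. Stop an optimal policy as soon as $f(A)>\varepsilon L$ or $Y'>\varepsilon L$. In particular, it stops at the first state in $U^L$. By Markov's inequality, this stopping occurs with probability at most $2\varepsilon$. The remainder of the run is itself a feasible policy, so by subadditivity $\mathbb Ef(A)\ge(1-2\varepsilon)\mathrm{OPT}$. We also have $Y'\le\varepsilon L+\Delta_{\max}\le L/2$.

Call the run *bad* if $L/2<f(A)\le2L/\varepsilon$. If $f(A)>2L/\varepsilon$, then the last state lies in $U^L$. So every run that is not bad has $f(A\setminus U^L)\le L/2$, and hence $f^L(A)\ge Y'+f(A)-Y$. A bad run still has $f^L(A)\ge Y'$. Therefore
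$$\mathbb Ef^L(A)\ge\mathbb Ef(A)-\mathbb E[f(A)\mathbf 1_{\text{bad}}].$$

Now fix a complete run of the optimal policy and vary $j$. Over the indices for which the run is bad, the values $f(A)$ at least double from one to the next. Each is at most the utility of the complete run, so their sum is at most twice that utility. Hence some $j$ has $\mathbb E[f(A)\mathbf 1_{\text{bad}}]\le2\varepsilon\,\mathrm{OPT}$. $\Box$

We can now prove the main result.

**Theorem 2.** *Suppose that the states are independent and that $f$ is monotone and submodular. For every fixed $\varepsilon>0$, there is a randomized polynomial-time policy $\pi$ whose cost is at most $B$ on every realization and that satisfies*
$$f_{avg}(\pi)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
*It selects its items in a number of batches that depends only on $\varepsilon$.*

*Proof:* Put $C=2\varepsilon^{-2}(8/\varepsilon)^{1/\varepsilon}$. Consider all values $L=2^i\Delta_{\max}$ with $1\le2^i\le Cn$. One of them lies in $[\mathrm{OPT}/\varepsilon^2,\,2\,\mathrm{OPT}/\varepsilon^2]$. By Lemma 7(2), one of them therefore satisfies $L\le C\cdot\mathrm{OPT}$ and has optimal $f^L$-value at least $(1-4\varepsilon)\mathrm{OPT}$.

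For each candidate $L$, let $\pi_L$ be the policy of Theorem 1 for $f^L/L$, with its accuracy chosen so that the additive error is at most $\varepsilon/C$. For the good candidate,
$$f^L_{avg}(\pi_L)\ge(1-1/e-5\varepsilon)\mathrm{OPT}.$$

Since $f^L\le Cn\Delta_{\max}$, polynomially many simulations estimate all the values $f^L_{avg}(\pi_L)$ within $\varepsilon\Delta_{\max}$, with probability at least $1-\varepsilon$. Run the policy with the largest estimate. By Lemma 7(1), its value for $f$ is at least $(1-1/e-9\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. $\Box$

## 5 Conclusion

For monotone submodular utilities and independent states, the approximation threshold under a hard knapsack constraint is $1-1/e$, the same as for deterministic states. A constant number of rounds of observation suffices to come within $\varepsilon$ of it.

It remains open whether the running time can be made polynomial in $1/\varepsilon$. It would also be interesting to extend the substitution method to partially monotone utilities, where additional purchases can do harm, and to state-dependent costs, where items are no longer ordered by price.
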